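\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bfo}{\mathbf o}
\newcommand{\bfp}{\mathbf p}
\newcommand{\bfq}{\mathbf q}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfx}{\mathbf x}
\newcommand{\bfy}{\mathbf y}
\DeclareMathOperator{\Ld}{Ld}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Convection at infinity and unbounded GLT]{Convection at infinity and the eigenvalues of unbounded GLT: a sharp growth threshold on symmetric cusps}
\author{Claude}
\date{Autonomous unpublished manuscript}
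\maketitle

\section*{Abstract}

We study the centered finite difference matrices of $-\Delta+b\cdot\nabla+c$ on the planar cusps $\{x>0,\ 2|y-\eta|<\min(1,x^{-\alpha})\}$, where $\alpha\ge2$ is an integer. For all continuous coefficients they form an unbounded Generalized Locally Toeplitz (GLT) sequence with the symbol of the Laplacian. We give a condition on a monotone growth bound for $b,c$ which guarantees that this symbol describes the eigenvalues, and we prove that the condition is necessary for a Baire generic height $\eta$. For $\alpha=2$, the bound $\exp(x/\log^q x)$ is sufficient when $q>1$. When $q=1$ and $\eta$ is generic, it admits locally H\"older coefficients for which every conjugation-invariant probability measure on $\C$ is a subsequential limit of the eigenvalue distributions.

\medskip
\noindent\textit{Keywords:} Unbounded domains, GLT theory, Non-Hermitian perturbations, Convection-diffusion equations, Spectral distribution.

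\section{Introduction}

A basic principle of the theory of GLT sequences is that the lower order terms of a differential operator do not affect the spectral distribution of its normalized discretizations (see the books \cite{GS1,GS2}, and \cite{Barb} for general bounded domains). For singular values this follows from the algebra structure. For eigenvalues one needs a perturbation theorem, because a convection term destroys the symmetry of the matrices.

Let $\{L_n\}_n$ be Hermitian, of size $d_n$, with an eigenvalue distribution. Golinskii and Serra-Capizzano \cite{GoS} proved that $\{L_n+Y_n\}_n$ has the same distribution if both sequences are bounded and the trace norm of $Y_n$ is $o(d_n)$. Barbarino and Serra-Capizzano \cite{BS} reached the same conclusion from the single condition $\|Y_n\|_F=o(\sqrt{d_n})$. In \cite{BarbConj} it is conjectured that the trace norm condition suffices alone. Some restriction on the size of $Y_n$ is needed, since a perturbation of rank one can move the whole spectrum \cite{Kru}; see also the examples with very large corner entries in \cite[Section 3.1]{BarbConj}. In such examples the perturbation is chosen anew for each $n$ and does not come from a differential operator.

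Adriani and Schiavoni-Piazza \cite{AS} have recently extended the GLT algebra to unbounded domains of finite measure. Their symbol always describes the singular values, and it describes the eigenvalues of Hermitian sequences. In \cite[Section 8, (e)]{AS} they ask for an extension to non-Hermitian perturbations. Their setting raises a question that has no bounded counterpart. A continuous convection field is harmless on each bounded subdomain, and such subdomains contain all but an arbitrarily small fraction of the grid. Can its behavior at infinity still change the eigenvalue distribution? We show that it can, and we find the exact growth at which this begins.

Fix an integer $\alpha\ge2$ and let
\[
g(x):=\min(1,x^{-\alpha}),\qquad
\Omega^\eta:=\{(x,y)\,\vert\,x>0,\ |y-\eta|<g(x)/2\},\qquad \eta\in\R .
\]
For $\alpha=2$, this is the model domain of \cite[Section 7.2]{AS}, symmetrized about the line $y=\eta$. Let $A_n=A_n(b,c)$ be $n^{-2}$ times the centered difference matrix of $-\Delta+b\cdot\nabla+c$ on $\Omega^\eta$, with Dirichlet conditions, on the grid of step $1/n$ used in \cite{AS}. For continuous $b,c$, the sequence $\{A_n\}_n$ is an unbounded GLT with symbol
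\[
\kappa(\theta_1,\theta_2):=4-2\cos\theta_1-2\cos\theta_2 .
\]
Let $\mu_n$ be the normalized eigenvalue counting measure of $A_n$. We call $(b,c)$ \emph{universal} if every conjugation-invariant probability measure on $\C$ is the weak limit of a subsequence of $\{\mu_n\}_n$. Since $A_n$ is real, no other probability measure can be such a limit.

A \emph{growth bound} is a continuous non-decreasing function $M:\R\to[1,\infty)$. Let $\mathcal C_M$ be the set of real continuous coefficients $b=(b_1,b_2)$, $c$ on $\R^2$ with $|b_1|,|b_2|,|c|\le M(x)$. Let $\cK_{M,\eta}\subset\mathcal C_M$ consist of those that are locally H\"older continuous with every exponent $\gamma<1$ and have the symmetry of the domain, that is, $b_1,c$ are even and $b_2$ is odd about $y=\eta$. With the local H\"older seminorms, $\cK_{M,\eta}$ is a non-empty completely metrizable space. A property is \emph{generic} if it holds on a dense $G_\delta$ subset. Finally, set
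\begin{equation}\label{eq:Lambda}
I(s):=\int_0^s\log\Big(1+\frac{M(x)}{s^\alpha}\Big)g(x)\,\mathrm dx,\qquad
\Lambda:=\limsup_{s\to\infty}I(s)\in[0,\infty].
\end{equation}

\begin{thm}\label{thm:main}
For every integer $\alpha\ge2$ and every growth bound $M$, there is a dense $G_\delta$ set $\mathcal H\subset\R$ with the following properties.
\begin{itemize}
\item[(i)] If $\Lambda=0$, then $\{A_n\}_n\sim_\lambda\kappa$ for every $\eta\in\R$ and every $(b,c)\in\mathcal C_M$.
\item[(ii)] If $\Lambda>0$ and $\eta\in\mathcal H$, then $\{A_n\}_n\sim_\lambda\kappa$ fails for generic $(b,c)\in\cK_{M,\eta}$.
\item[(iii)] If $\Lambda=\infty$ and $\eta\in\mathcal H$, then a generic $(b,c)\in\cK_{M,\eta}$ is universal. If $\Lambda<\infty$, then no element of $\mathcal C_M$ is universal, for any $\eta$.
\end{itemize}
\end{thm}

The number $\Lambda$ also measures, up to constants, how many eigenvalues can leave the range of the symbol.

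\begin{thm}\label{thm:quant}
In the same setting, let $D$ be an open disc whose closure lies in the open upper half-plane. There is $C\ge1$, depending only on $D$ and $\alpha$, such that
\[
C^{-1}\min(1,\Lambda)\le\limsup_{n\to\infty}\mu_n(D)\le C\min(1,\Lambda).
\]
The upper bound holds for all $\eta$ and all $(b,c)\in\mathcal C_M$. The lower bound holds for $\eta\in\mathcal H$ and generic $(b,c)\in\cK_{M,\eta}$.
\end{thm}

\begin{cor}\label{cor:scale}
Let $M(x)=\exp(x^{\alpha-1}/\log^qx)$ for large $x$. If $q>1$, then $\{A_n\}_n\sim_\lambda\kappa$ for all $\eta$ and all $(b,c)\in\mathcal C_M$. If $q\le1$ and $\eta\in\mathcal H$, then a generic $(b,c)\in\cK_{M,\eta}$ is universal.
\end{cor}

For comparison, take $\alpha=2$, $M(x)=x^\gamma$ at infinity, and let $Y_n$ be the lower order part of $A_n$. The condition of \cite{BS} covers $\gamma<5/2$, and the trace norm condition would cover $\gamma<3$. The true threshold is almost exponential.

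The upper bounds are short applications of classical methods: Jensen's formula for perturbation determinants, as in \cite{DHK}, and comparison of logarithmic potentials, as in \cite{Wid}. Our main contribution is the matching lower bound, which is obtained in three stages.

First, we use the convection term to turn the far end of the cusp into an amplifier, whose gain is exponential in $n^2$. It reads an odd signal and feeds back an even one, so it has no effect when the rest of the matrix is symmetric about the axis. Secondly, we break this symmetry by an exponentially small perturbation. Eigenvalues then appear near the zeros of a transfer function, in accordance with the root locus principle of control theory \cite{Ev}. The main difficulty is to prescribe order $n^2$ zeros while losing only a factor $e^{O(n^2)}$. Finally, we place the axis very close to a grid line, but not on it. An exactly symmetric coefficient can then look asymmetric on one grid without obstructing the construction on much finer grids.

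The paper is organized as follows. Section \ref{sec:prel} collects notation and tools. Section \ref{sec:upper} contains the upper bounds. In Section \ref{sec:loop} we build the amplifier, and in Section \ref{sec:bulk} we analyze the transfer function. The main theorems are proved in Section \ref{sec:proofs}. Section \ref{sec:final} lists some open problems.

\section{Notation and preliminaries}\label{sec:prel}

In this section we describe the matrices under study, identify their symbol, and record two standard facts from complex analysis.

\subsection{Spectral distribution of matrix-sequences}

For a square matrix $A$, let $\mu(A)$ be the normalized counting measure of its eigenvalues, with algebraic multiplicity. Its singular values are $\|A\|=\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. Let $\mu_\kappa$ be the image under $\kappa$ of the normalized Lebesgue measure on $[-\pi,\pi]^2$. We write $\{A_n\}_n\sim_\lambda\kappa$ if $\mu(A_n)\to\mu_\kappa$ weakly.

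\subsection{The discretized problem}

For an open set $\Omega\subset\R^2$ of finite positive measure with null boundary, the grid of \cite{AS} is
\[
\Theta_{n,\Omega}:=\{\bfp\in n^{-1}\Z^2\,\vert\,\bfp+(-1/n,1/n)^2\subset\Omega\},\qquad d_n:=\#\Theta_{n,\Omega}.
\]
One has $d_n\le n^2\mathcal L^2(\Omega)$ and $d_n/n^2\to\mathcal L^2(\Omega)$ \cite[Section 6.1]{AS}. Note that $1<\mathcal L^2(\Omega^\eta)\le2$. If $\bfu_1,\bfu_2$ are the horizontal and vertical grid steps, then
\begin{equation}\label{eq:A}
(A_nf)(\bfp)=(4+t(\bfp))f(\bfp)
+\sum_{\iota=1}^2\Big[(-1+\beta_\iota(\bfp))f(\bfp+\bfu_\iota)+(-1-\beta_\iota(\bfp))f(\bfp-\bfu_\iota)\Big],
\end{equation}
where $f=0$ outside the grid and
\begin{equation}\label{eq:par}
\beta_\iota(\bfp)=\frac{b_\iota(\bfp)}{2n},\qquad t(\bfp)=\frac{c(\bfp)}{n^2}.
\end{equation}
We call $\beta_1,\beta_2,t$ the \emph{parameters} of the matrix. We write $A_n=L_n+Y_n$, where $L_n$ has all parameters equal to zero. The matrix $L_n$ is real symmetric, with spectrum in $[0,8]$.

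\begin{lem}\label{lem:glt}
For all continuous $b,c$ on $\R^2$, the sequence $\{A_n\}_n$ is an unbounded GLT over $\Omega$ with symbol $\kappa$. Moreover, $\{L_n\}_n\sim_\lambda\kappa$.
\end{lem}

\begin{proof}
Let $\Omega'\subset\Omega$ be open and bounded, with null boundary. The restriction of $A_n$ to $\Theta_{n,\Omega'}$ differs from the reduced Toeplitz matrix generated by $\kappa$ by a matrix of norm $O(1/n)$. Hence it is a reduced GLT with symbol $\kappa$. By \cite[Remark 5.2 and Lemma 6.3]{AS}, the restrictions along a regular exhaustion satisfy \cite[Definition 6.4]{AS}. The last claim is the Hermitian case of \cite[Remark 6.6]{AS}.
\end{proof}

\subsection{Two tools from complex analysis}

\begin{lem}[Minimum modulus]\label{lem:minmod}
Let $O\subset\C$ be open and connected, let $Z\subset O$ be compact, and suppose that $\overline{D(z_0,2\varrho)}\subset O$. There is $C>0$ with the following property. If $F$ is holomorphic on $O$, $B>0$, $|F|\le e^B$ on $O$ and $\max_Z|F|\ge e^{-B}$, then $|F|\ge e^{-CB}$ on some circle $|z-z_0|=\varrho'$ with $\varrho/2<\varrho'<\varrho$.
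\end{lem}

\begin{proof}
The subharmonic functions $u\le1$ on $O$ with $\max_Zu\ge-1$ form a relatively compact subset of $L^1_{\rm loc}(O)$ \cite[Theorem 4.1.9]{Hor}. Apply this to $u=B^{-1}\log|F|$. In the Riesz decomposition $u=h+\int\log|\cdot-\zeta|\,\mathrm d\mu(\zeta)$ on $D(z_0,2\varrho)$, the mass of $\mu$ and the $L^1$ norm of the harmonic function $h$ are then uniformly bounded. Therefore
\[
\min_{|z-z_0|=\varrho'}u\ge-C'+\int\log\big|\varrho'-|\zeta-z_0|\big|\,\mathrm d\mu(\zeta),\qquad \varrho'<\varrho .
\]
The average of the right-hand side over $\varrho'\in(\varrho/2,\varrho)$ is uniformly bounded from below.
\end{proof}

\begin{lem}\label{lem:poly}
Let $\Phi\ne0$ be a polynomial of total degree at most $d$ in any number of complex variables, let $\xi^0$ be a real point, and set
\[
\mathfrak m(\varrho):=\log\max\{|\Phi(\xi)|\,\vert\,\|\xi-\xi^0\|_\infty\le\varrho\}.
\]
Then $\mathfrak m$ is a convex function of $\log\varrho$. Moreover, there is a real $\xi$ with $\|\xi-\xi^0\|_\infty\le\varrho$ and $|\Phi(\xi)|\ge16^{-d}e^{\mathfrak m(\varrho)}$.
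\end{lem}

\begin{proof}
Convexity follows from the three circles theorem on each complex line through $\xi^0$. Let the maximum be attained at $\xi^0+\xi'+\mathrm i\xi''$, with $\xi',\xi''$ real, and put $p(u_1,u_2):=\Phi(\xi^0+(u_1\xi'+u_2\xi'')/2)$. Bernstein's inequality for the growth of a polynomial off $[-1,1]$, applied in each variable, gives
\[
|p(2,2\mathrm i)|\le(2+\sqrt3)^d(2+\sqrt5)^d\max_{[-1,1]^2}|p|\le16^d\max_{[-1,1]^2}|p|.\qedhere
\]
\end{proof}

\section{Stability below the threshold}\label{sec:upper}

In this section we prove the upper bounds. Put $\Ld(Y):=\sum_j\log(1+\sigma_j(Y))$. We use the inequalities
\begin{gather}
\log|\det(I+YG)|\le\Ld(YG)\le\max(1,\|G\|)\Ld(Y),\label{eq:weyl}\\
\Ld(Y+Y')\le\Ld(Y)+\Ld(Y').\label{eq:rot}
\end{gather}
The first follows from Weyl's inequalities and the concavity of the logarithm. The second is the inequality of Rotfel'd and Seiler--Simon \cite{SS}. Let $\mathfrak g$ be the Green function of the complement of $[0,8]$, that is,
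\[
\mathfrak g(4+2\zeta+2/\zeta)=-\log|\zeta|,\qquad 0<|\zeta|\le1 .
\]
It is continuous, it vanishes exactly on $[0,8]$, and $\mathfrak g(z)=\log|z|+O(1)$ at infinity.

\begin{prop}\label{prop:upper}
For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{eq:jensen}
\int(\mathfrak g-\varepsilon)_+\,\mathrm d\mu(A_n)\le C_\varepsilon\frac{\Ld(Y_n)}{d_n}.
\end{equation}
If $\Ld(Y_n)=o(d_n)$, then $\{A_n\}_n\sim_\lambda\kappa$.
\end{prop}

\begin{proof}
By \eqref{eq:weyl}, for $z\notin[0,8]$,
\begin{equation}\label{eq:ratio}
\log\left|\frac{\det(z-A_n)}{\det(z-L_n)}\right|\le\max\big(1,\dist(z,[0,8])^{-1}\big)\Ld(Y_n).
\end{equation}
As a function of $\zeta$, the quotient is holomorphic in the unit disc and equals $1$ at $0$. Jensen's formula on $|\zeta|=e^{-\varepsilon}$ gives \eqref{eq:jensen}.

Suppose that $\Ld(Y_n)=o(d_n)$. By \eqref{eq:jensen}, the measures $\mu(A_n)$ are tight, $\log(1+|z|)$ is uniformly integrable with respect to them, and every limit point $\mu$ is supported in $[0,8]$. Integrate \eqref{eq:ratio} against non-negative test functions supported off $[0,8]$, divide by $d_n$, and pass to the limit. This yields
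\[
\int\log|z-\lambda|\,\mathrm d(\mu-\mu_\kappa)(\lambda)\le0,\qquad z\notin[0,8].
\]
The left-hand side is harmonic off $[0,8]$, including at infinity, where it vanishes. By the maximum principle it is zero. Thus the potentials of $\mu$ and $\mu_\kappa$ agree almost everywhere, and $\mu=\mu_\kappa$.
\end{proof}

\begin{lem}\label{lem:Ld}
On $\Omega^\eta$, for every $(b,c)\in\mathcal C_M$, we have $\limsup_n\Ld(Y_n)/d_n\le5\Lambda$.
\end{lem}

\begin{proof}
The matrix $Y_n$ is a sum of five terms. Each is a diagonal matrix, with entries bounded by $M(p_1)/n$, times a contraction. The grid column $x=i/n$ has at most $ng((i+1)/n)$ points, and it is empty unless $i\ge1$ and $(i+1)/n\le n^{1/\alpha}$. By \eqref{eq:rot} and the monotonicity of $M$ and $g$,
\[
\Ld(Y_n)\le5\sum_{\bfp}\log\Big(1+\frac{M(p_1)}n\Big)\le5n^2I(n^{1/\alpha}).
\]
Finally, $d_n\ge n^2$ for large $n$.
\end{proof}

\begin{rem}\label{rem:general}
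Lemma \ref{lem:Ld} holds with the same proof on the domain $\{x>0,\ 0<y<g(x)\}$ of \cite{AS}. On a general $\Omega$ as in Section \ref{sec:prel}, the bounds $|b_1|,|b_2|,|c|\le M(\|\bfx\|_\infty)$ give
\[
\Ld(Y_n)\le20n^2\int_\Omega\log\big(1+M(\|\bfx\|_\infty)/n\big)\,\mathrm d\bfx ,
\]
because $\|\bfx\|_\infty\ge\|\bfp\|_\infty$ on one of the four grid squares at $\bfp$. Hence $\{A_n\}_n\sim_\lambda\kappa$ whenever $\log M(\|\bfx\|_\infty)\in L^1(\Omega)$. In particular, even for universal coefficients, the restriction of $\{A_n\}_n$ to any bounded open subset with null boundary has eigenvalue distribution $\kappa$.
\end{rem}

\section{An amplifier in the tail of the cusp}\label{sec:loop}

In this section and in the next one we assume $\Lambda>0$. We work on a single grid and treat the parameters in \eqref{eq:A} as free variables. They will be interpolated by coefficients in Section \ref{sec:proofs}.

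\subsection{Symmetric grids}

Choose an infinite set $\mathcal N$ of odd integers $n\ge3$, and numbers $s=s(n)$, such that
\begin{equation}\label{eq:N}
200s^\alpha\le n\le201s^\alpha,\qquad I(s)\to\Lambda\quad\text{as }n\to\infty\text{ in }\mathcal N .
\end{equation}

\begin{defn}
An integer $n\in\mathcal N$ is adapted to $\eta$ if there is $\eta_n\in n^{-1}\Z$ with
\[
n^{-\alpha-4}<|\eta-\eta_n|<n^{-\alpha-3}.
\]
We denote by $\mathcal H$ the set of those $\eta$ to which infinitely many $n$ are adapted.
\end{defn}

For each $n_0$, the numbers $\eta$ that have an adapted $n\ge n_0$ form a dense open set. Hence $\mathcal H$ is a dense $G_\delta$. From now on $\eta\in\mathcal H$, the integer $n$ is adapted and large, and all limits are taken along adapted integers. We label the point $(i/n,\eta_n+j/n)$ by $(i,j)\in\Z^2$.

\begin{lem}\label{lem:grid}
With $H_i:=\frac n2g((i+1)/n)$, the grid $\Theta_{n,\Omega^\eta}$ is
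\[
S:=\{(i,j)\,\vert\,i\ge1,\ |j|+1<H_i\}.
\]
In particular, it is invariant under the reflection $(i,j)\mapsto(i,-j)$.
\end{lem}

\begin{proof}
The point $(i,j)$ is in the grid if and only if $i\ge1$ and $|j+n(\eta_n-\eta)|+1\le H_i$. Columns with $H_i<1$ are empty in both descriptions. Otherwise $H_i$, which equals $n/2$ or $n^{\alpha+1}/(2(i+1)^\alpha)$, is a fraction with odd numerator and even denominator at most $n^{\alpha+1}$. Its distance from $\Z$ is then at least $n^{-\alpha-1}>n|\eta-\eta_n|$.
\end{proof}

\subsection{Construction of the amplifier}

Let $J_n$ be the part of the integral $I(s)$ over $\{M\ge8n\}$. On the complement, the integrand is at most $g\log1609$ and tends to zero pointwise. Therefore
\begin{equation}\label{eq:Jn}
J_n\to\Lambda .
\end{equation}
In particular $x_n:=\min\{x\ge0\,\vert\,M(x)\ge8n\}$ exists, $x_n\le s$, and $x_n\to\infty$. Let $i_*$ be the least multiple of $3$ with $i_*\ge nx_n$, and set
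\[
S_0:=\{(i,j)\in S\,\vert\,i\le i_*\},\qquad m_i:=\frac{M((i-1)/n)}{4n}.
\]
Then $m_i\ge2$ for $i>i_*$, and $\#(S\setminus S_0)\le n^2\int_{x_n}^\infty g=o(n^2)$.

Let $a_\ell:=i_*+3+9\ell$ for $0\le\ell\le\ell_*$, where $\ell_*$ is the first index with $a_{\ell_*}\ge ns+1$. By \eqref{eq:N}, $H_{a_\ell+6}\ge50$ for all these $\ell$. Let $h_\ell$ be the largest odd integer with $3h_\ell+1<H_{a_\ell+6}$. Then $h_\ell\ge H_{a_\ell+6}/4$.

We draw a self-avoiding path in $S$ made of edges of the coarse lattice $3\Z^2$. It starts at $(i_*,3)$ and goes right to $(a_0,3)$. For each $\ell$, it continues from $(a_\ell,3)$ as follows.
\begin{itemize}
\item It moves by coarse steps right, up, left, up, right, and so on, until it reaches $(a_\ell+3,3h_\ell)$.
\item It goes right to $(a_\ell+6,3h_\ell)$ and down to $(a_\ell+6,3)$.
\item If $\ell<\ell_*$, it goes right to $(a_{\ell+1},3)$. If $\ell=\ell_*$, it goes down and ends at $\bfo:=(a_{\ell_*}+6,0)$.
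\end{itemize}
Put $\bfp^\pm:=(i_*+6,\pm3)$, so that $\bfp^+$ is the first corner of the path. Denote by $\bfq_0=\bfp^+,\bfq_1,\dots,\bfq_m,\bfq_{m+1}=\bfo$ the consecutive grid points of the path from $\bfp^+$ on. Note that $m=o(n^2)$. Define the \emph{body}
\[
\cB:=S_0\cup\{(i,0)\in S\}\cup\{(i,\pm3)\,\vert\,i_*<i\le i_*+6\}
\]
and, in terms of the canonical basis of $\R^{\cB}$, the vectors
\[
v:=e_{\bfo},\qquad w:=e_{\bfp^+}-e_{\bfp^-}.
\]
Let $\xi$ stand for a choice of $t$ on $\cB$ and of $\beta_1,\beta_2$ on $S_0$. Let $X(\xi)$ be the matrix \eqref{eq:A} on the set $\cB$ with these parameters, and with $\beta_1=\beta_2=0$ on $\cB\setminus S_0$. Then $X(0)$ is symmetric with spectrum in $[0,8]$, and
\begin{equation}\label{eq:lip}
\|X(\xi)-X(\xi')\|\le5\|\xi-\xi'\|_\infty .
\end{equation}

\begin{prop}[Amplifier]\label{prop:amp}
Let $1\le\Gamma\le\exp(10^{-3}n^2J_n)$. There are real $\beta_1,\beta_2$ on $S\setminus S_0$, with $|\beta_\iota(i,j)|\le2m_i$, such that the following holds. Complete them by any $\xi$, and by $t=0$ outside $\cB$. Then the resulting matrix $A$ on $S$ satisfies
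\begin{equation}\label{eq:factor}
\det(z-A)=p(z)\det(z-X(\xi))\Big[(z-4)^m-\Gamma\,w^T(z-X(\xi))^{-1}v\Big]
\end{equation}
for a polynomial $p$.
\end{prop}

\begin{proof}
\noindent\textbf{Step 1.} We decouple the unused points.

Call a point of $S$ \emph{active} if it lies in $\cB$, on the path, or on the mirror image of the path. Call it \emph{idle} otherwise. Let $\mathcal E$ be the union of the path, its mirror image, and the whole axis $j=0$. It is a union of coarse edges. A point of $\mathcal E$ whose $\iota$-th coordinate is not divisible by $3$ is interior to one of these edges, parallel to $\bfu_\iota$. This has two consequences.

First, two adjacent points of $\mathcal E$ lie on a common coarse edge of $\mathcal E$. So the only active neighbors of $\bfq_0,\dots,\bfq_m$ are their neighbors along the path.

Secondly, an idle point has at most one active neighbor in each direction $\iota$. Indeed, it has a neighbor in that direction whose $\iota$-th coordinate is not divisible by $3$. This neighbor satisfies $i>i_*$. If it belonged to $\mathcal E$, so would the idle point.

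By \eqref{eq:A}, the choice $\beta_\iota(\bfp)=\pm1$ annihilates the entry $A_{\bfp,\bfp\pm\bfu_\iota}$. At the idle points we use it to annihilate all entries in active columns. Then $A$ is block triangular, and the idle block contributes a polynomial factor to $\det(z-A)$.

\noindent\textbf{Step 2.} We make the path one-directional.

At $\bfq_u$, $0\le u\le m$, use the parameter in the direction of $\bfq_{u+1}$ to make $A_{\bfq_u,\bfq_{u+1}}=0$. Let $u\ge1$. If $\bfq_u$ is not a corner, then $A_{\bfq_u,\bfq_{u-1}}=-2$. If it is a corner in column $i$, the other parameter is still free, and $A_{\bfq_u,\bfq_{u-1}}$ can be given any value in $[-m_i,m_i]$ with $|\beta_\iota|\le2m_i$. The $\ell$-th portion of the path has at least $h_\ell$ corners other than $\bfq_0$. Hence
\[
\Pi^+:=\prod_{u=1}^mA_{\bfq_u,\bfq_{u-1}}
\]
can be any real number of modulus at most $\Gamma_n:=\prod_\ell m_{a_\ell}^{h_\ell}$. Independently, the same is true of the product $\Pi^-$ along the mirror path.

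The intervals $[(a_\ell-10)/n,(a_\ell-1)/n]$ have length $9/n$ and cover $[x_n,s]$. On the $\ell$-th of them, for large $n$,
\[
1+s^{-\alpha}M(x)\le1+804\,m_{a_\ell}\le m_{a_\ell}^{11},\qquad
g(x)\le\tfrac98\,g\Big(\frac{a_\ell+7}n\Big)\le\frac{9h_\ell}n .
\]
Thus $J_n\le891n^{-2}\log\Gamma_n$, and we can choose $\Pi^\pm=\mp\Gamma$. All parameters $\beta_\iota$ on $S\setminus S_0$ not yet specified are set to zero.

\noindent\textbf{Step 3.} We compute the determinant.

On $\cB\setminus S_0$, the only non-zero $\beta_\iota$ are $\beta_2(\bfp^\pm)$, and the vertical neighbors of $\bfp^\pm$ are not in $\cB$. So the principal submatrix of $A$ on $\cB$ is $X(\xi)$. The other active points are $\bfq_1,\dots,\bfq_m$ and their mirror images. On them, $z-A$ is triangular with diagonal $z-4$. Their rows meet the columns of $\cB$ only at $\bfp^\pm$. The only row of $\cB$ that meets their columns is that of $\bfo$, with entries $-1$ at $\bfq_m$ and at its mirror image. Therefore the Schur complement on $\cB$ of the active block of $z-A$ is
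\[
z-X(\xi)+(z-4)^{-m}e_{\bfo}(\Pi^+e_{\bfp^+}+\Pi^-e_{\bfp^-})^T=z-X(\xi)-\Gamma(z-4)^{-m}vw^T .
\]
The determinant formula for a rank one update gives \eqref{eq:factor}.
\end{proof}

\section{The transfer function of the body}\label{sec:bulk}

We call $\xi$ \emph{symmetric} if $t,\beta_1$ are even and $\beta_2$ is odd in $j$. We use its free values on $j\ge0$ as coordinates. For symmetric $\xi$, the matrix $X(\xi)$ commutes with the reflection. Since $v$ is even and $w$ is odd,
\begin{equation}\label{eq:zero}
w^TG(z)v\equiv0,\qquad G(z):=(z-X(\xi))^{-1}.
\end{equation}
In this section we show that the first variations $w^TGVGv$ of this function span a space of dimension proportional to $d_n$, with a quantitative bound. We first treat a rectangle, and then a chain of rectangles inside the cusp.

\subsection{A single room}

Choose primes $\sqrt n\le P<P'\le5\sqrt n$ and let
\[
R:=\{1,\dots,P-1\}\times\{1,\dots,P'-1\},\qquad\nu:=\#R .
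\]
Let $L_R$ be the matrix \eqref{eq:A} on $R$ with zero parameters. Given an \emph{entrance} $\bfy\in R$, choose for each $\bfx\in R\setminus\{\bfy\}$ a neighbor $\bfx'$ that is closer to $\bfy$ in the $\ell^1$ distance. The \emph{elementary perturbations} of $(R,\bfy)$ are the $2\nu-1$ matrices
\begin{equation}\label{eq:elem}
e_{\bfx}e_{\bfx}^T\quad(\bfx\in R),\qquad
e_{\bfx}(e_{\bfx'}-e_{2\bfx-\bfx'})^T\quad(\bfx\in R\setminus\{\bfy\}).
\end{equation}
Basis vectors of points outside the index set under consideration are read as zero. Each matrix in \eqref{eq:elem} corresponds to changing one parameter $t(\bfx)$ or $\beta_\iota(\bfx)$ by $\pm1$.

\begin{lem}\label{lem:room}
There is $\omega\in\R^R$ such that, with
\[
G_R:=(z-L_R-\sigma\diag\omega)^{-1},\qquad\chi:=\det(z-L_R-\sigma\diag\omega),
\]
the following holds.
\begin{itemize}
\item[(i)] For $\sigma=0$, the zeros of $\chi$ are simple, and each of them is a pole of every entry of $G_R$.
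\item[(ii)] For every $\bfy\in R$, consider the $2\nu-1$ polynomials $Q_V:=\chi^2e_{\bfy}^TG_RVG_Re_{\bfy}$, with $V$ in \eqref{eq:elem}. They have degree at most $2\nu-2$ in $z$. The determinant $\Delta_{\bfy}(\sigma)$ of their coefficients is a non-zero polynomial of degree at most $4\nu^2$.
\end{itemize}
\end{lem}

\begin{proof}
The eigenvalues of $L_R$ are $4-2\cos(\pi a/P)-2\cos(\pi a'/P')$, for $(a,a')\in R$. The eigenvectors $\sin(\pi ai/P)\sin(\pi a'j/P')$ vanish nowhere, because $P$ and $P'$ are prime. Suppose that the pairs $(a,a')$ and $(\tilde a,\tilde a')$ give the same eigenvalue. Then $2\cos(\pi a/P)-2\cos(\pi\tilde a/P)$ lies in the cyclotomic fields of both orders $P$ and $P'$, so it is rational. Each of its two terms is, up to sign, one of the numbers $2\cos(2\pi u/P)$, $1\le u\le(P-1)/2$. These numbers are linearly independent over $\mathbb Q$ and have sum $-1$, and there are at least three of them. So the difference is zero, and the two pairs coincide. This proves (i).

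The degree bounds in (ii) follow from Cramer's rule. It remains to prove that the $Q_V$ are linearly independent for some $\sigma$. Put $z=4+\sigma\zeta$ and let $\sigma\to\infty$. The Neumann series gives
\[
G_R(\bfx,\bfy)=\pm\sigma^{-1-\|\bfx-\bfy\|_1}\big(\rho_{\bfx}(\zeta)+o(1)\big),
\]
where
\[
\rho_{\bfy}=\frac1{\zeta-\omega_{\bfy}},\qquad
\rho_{\bfx}=\frac1{\zeta-\omega_{\bfx}}\sum_{\bfq}\rho_{\bfq}\quad(\bfx\ne\bfy),
\]
and $\bfq$ runs over the neighbors of $\bfx$ closer to $\bfy$. The point $2\bfx-\bfx'$ is farther from $\bfy$ than $\bfx$ is. So, after multiplication by signs and powers of $\sigma$, the functions $Q_V/\chi^2$ converge to $\rho_{\bfx}^2$ and $\rho_{\bfx}\rho_{\bfx'}$.

The quantities $\rho_{\bfq}(\omega_{\bfx})$ and $\sum_{\bfq}\rho_{\bfq}(\omega_{\bfx})$ are rational functions of $\omega$. They are positive when $\omega$ increases strictly with the distance from $\bfy$. Hence we can fix $\omega$, with distinct entries, so that none of them vanishes, for any $\bfy$ and $\bfx$. Then $\rho_{\bfx}^2$ and $\rho_{\bfx}\rho_{\bfx'}$ have poles of exact orders $2$ and $1$ at $\omega_{\bfx}$. The functions attached to the other points, not farther from $\bfy$ than $\bfx$, are regular there. Looking at a farthest point that occurs in a linear relation, we see that the limit functions are independent. So some evaluation determinant of these functions is non-zero, and independence persists for large $\sigma$.
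\end{proof}

\subsection{A chain of rooms}

Fix $\vartheta\in(0,1)$, and $T>1$ with $\int_0^Tg>\vartheta\mathcal L^2(\Omega^\eta)$. In the rest of this section, the $O$-constants and the meaning of ``large $n$'' may depend on $\vartheta$ and $T$.

A \emph{room} is a translate $R+(uP,4+u'P')$, with integers $u,u'\ge0$, contained in $S\cap\{i\le nT\}\subset S_0$. There are $(1+o(1))\frac{n^2}{2\nu}\int_0^Tg$ rooms. They form columns of heights $\lambda_0\ge\lambda_1\ge\cdots$, with $\lambda_0=O(\sqrt n)$. Go up column $0$ through $\lambda_1$ rooms, down column $1$, up column $2$ through $\lambda_3$ rooms, and so on. This walk misses at most $\lambda_0$ rooms. For large $n$ we can therefore take its first $r$ rooms $R_1,\dots,R_r$, where
\begin{equation}\label{eq:k}
r:=\Big\lfloor\frac{\vartheta d_n}{2\nu-1}\Big\rfloor,\qquad k:=r(2\nu-1),\qquad \frac k{d_n}\to\vartheta .
\end{equation}
Both $r$ and $\nu$ have order $n$. Consecutive rooms are separated by one grid line. On it we choose a \emph{door}, namely a point adjacent to some $\bfy_\ell'\in R_\ell$ and to some $\bfy_{\ell+1}\in R_{\ell+1}$. We also put $\bfy_1:=(1,5)\in R_1$.

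Let $V_1,\dots,V_k$ be the elementary perturbations of all the pairs $(R_\ell,\bfy_\ell)$, regarded as matrices on $\cB$. For symmetric $\xi$ and $X=X(\xi)$, write
\[
F_a(z):=w^TG(z)V_aG(z)v=\sum_{j\ge0}f_{j,a}(\xi)z^{-j-2},\qquad
f_{j,a}=\sum_{j'+j''=j}w^TX^{j'}V_aX^{j''}v .
\]
Let $\mathsf F(\xi)$ be the $2k\times k$ matrix $(f_{j,a})_{0\le j<2k,\,1\le a\le k}$. Its entries are polynomials in $\xi$ with integer coefficients and degree less than $2k$.

The maximal minors of $\mathsf F$ have degree $O(n^4)$. Knowing only that one of them is non-zero would cost a factor $\log n$ in the growth condition. The next lemma removes this loss.

\begin{lem}\label{lem:minor}
For large $n$, some $k\times k$ minor $\Phi(\xi)$ of $\mathsf F(\xi)$ contains a monomial of degree $O(n^{7/2})$.
\end{lem}

\begin{proof}
Let $N:=\#\cB$. The function $P_a:=\det(z-X)^2F_a$ is a polynomial in $z$ and $\xi$, of degree at most $2N-2$ in $z$. Let $\mathsf P$ be the $2k\times k$ matrix of the coefficients of
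\begin{equation}\label{eq:window}
z^{2N-2},\ z^{2N-3},\ \dots,\ z^{2N-1-2k}
\end{equation}
in $P_1,\dots,P_k$. It is the product of a square polynomial matrix and $\mathsf F$. By the Cauchy--Binet formula, it suffices to find a minor of $\mathsf P$ with a monomial of degree $O(n^{7/2})$. It also suffices to do so after a homogeneous linear substitution for $\xi$.

\noindent\textbf{Step 1.} We choose the substitution.

Let $K_2$ consist of the doors, their mirror images, and the tree
\[
\{(i,j)\in\cB\,\vert\,j\in\{0,\pm3\}\}\cup\{(1,j)\,\vert\,|j|\le4\}.
\]
Let $U$ be the union of $K_2$, the rooms $R_1,\dots,R_r$, and their mirror images. The grid graph on $U$ becomes a tree when each room is contracted to a vertex. Let $K_1$ be the set of points of $\cB\setminus U$ adjacent to $U$, and let $K:=K_1\cup K_2$. Then
\[
\#K=O(n^{1+1/\alpha}+r\sqrt n)=O(n^{3/2}).
\]
Set $\beta_1=\beta_2=0$. Set $t=\tau_1$ on $K_1$, $t=\tau_2$ on $K_2$, and $t=\sigma\omega$ on each $R_\ell$, identified with $R$ by translation. Extend $t$ evenly to the mirror rooms, and by zero elsewhere. Each $P_a$ becomes a polynomial in $z,\sigma,\tau_1,\tau_2$, of total degree at most $2\#K$ in $(\tau_1,\tau_2)$.

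\noindent\textbf{Step 2.} We extract leading coefficients in $\tau_1$ and then in $\tau_2$.

Fix a real $\sigma$ and a non-real $z$. As $\tau_1\to\infty$, the resolvent $G$ tends to the resolvent $G'$ of the principal submatrix on $\cB\setminus K_1$, extended by zero. This submatrix does not couple $U$ with its complement. Letting then $\tau_2\to\infty$, we have
\[
\tau_1^{-2\#K_1}\tau_2^{-2\#K_2}\det(z-X)^2\to E^2,
\]
where $E$ is the characteristic polynomial of the principal submatrix on $\cB\setminus K$. It has degree $N-\#K$ and is divisible by $\chi^r$.

Expand $G'$ on $U$ in a Neumann series with respect to the edges that meet $K_2$. Each visit to $K_2$ contributes a factor $(z-4-\tau_2)^{-1}$, and each visit to a room contributes an entry of $G_R$. The leading term comes from the unique simple path in the contracted tree. Thus, with $\phi_\ell:=G_R(\bfy'_\ell,\bfy_\ell)$, for $\bfq\in\{\bfo,\bfp^+,\bfp^-\}$ and $\bfx\in R_\ell$,
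\[
G'(\bfx,\bfq)=G'(\bfq,\bfx)=\pm\tau_2^{-e(\bfq)-\ell}\big(\phi_1\cdots\phi_{\ell-1}G_R(\bfx,\bfy_\ell)+o(1)\big).
\]
The sign does not depend on $\bfx$, and the $e(\bfq)$ are integers with $e(\bfp^-)=e(\bfp^+)+6$. So $\bfp^-$ does not contribute to the leading term. At the door from $R_\ell$ to $R_{\ell+1}$ we have $G'(\cdot,\bfq)=O(\tau_2^{-e(\bfq)-\ell-1})$. No other point of $K_2$ occurs in an elementary perturbation of $R_\ell$, since the second family in \eqref{eq:elem} omits the entrance.

Consequently, if $V_a$ belongs to $R_\ell$, then $P_a$, normalized by powers of $\tau_1$ and $\tau_2$, has the iterated limit
\begin{equation}\label{eq:limit}
\widetilde P_a=\pm E^2\chi^{-2}(\phi_1\cdots\phi_{\ell-1})^2Q_{V_a}.
\end{equation}

\noindent\textbf{Step 3.} We bound the order of vanishing at $\sigma=0$.

Consider the $k$ functions
\begin{equation}\label{eq:basis}
E^2\chi^{-2}(\phi_1\cdots\phi_{\ell-1})^2z^u,\qquad1\le\ell\le r,\quad0\le u\le2\nu-2 .
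\end{equation}
They are polynomials in $z,\sigma$, of degree at most $2N-2$ in $z$, and they are divisible by $E^2\chi^{-2r}$. We claim that they are linearly independent for $\sigma=0$. A non-trivial combination, divided by $E^2$, has the form
\[
\sum_{\ell'\le\ell}(\phi_1\cdots\phi_{\ell'-1})^2\,\frac{Q_{\ell'}}{\chi^2},\qquad\deg Q_{\ell'}\le2\nu-2,\quad Q_\ell\ne0 .
\]
The function $Q_\ell/\chi^2$ has a pole at some zero of $\chi$. By Lemma \ref{lem:room}(i), the last term has a pole of order at least $2\ell-1$ there, while the other terms have poles of order at most $2\ell-2$. This proves the claim.

For $\sigma=0$, a non-trivial combination of \eqref{eq:basis} therefore has degree at least $2(N-\#K-r\nu)$. This is at least $2N-1-2k$ for large $n$. So the coefficients of the powers \eqref{eq:window} in the functions \eqref{eq:basis} form a matrix with a $k\times k$ minor $\Psi_0(\sigma)$ such that $\Psi_0(0)\ne0$. By \eqref{eq:limit}, the corresponding minor for the $\widetilde P_a$ is
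\[
\pm\Psi_0(\sigma)\prod_{\ell=1}^r\Delta_{\bfy_\ell}(\sigma).
\]
By Lemma \ref{lem:room}(ii), it vanishes at $\sigma=0$ to order at most $4r\nu^2$. By Step 2, it is the coefficient of a monomial in $\tau_1,\tau_2$ in the corresponding minor of $\mathsf P$. That minor thus contains a monomial of total degree at most
\[
4r\nu^2+2k\,\#K=O(n^{7/2}).\qedhere
\]
\end{proof}

\subsection{A lower bound for the singular values}

\begin{prop}\label{prop:sv}
There is $C_1$, depending only on $\alpha$, such that the following holds for large $n$. For every real symmetric $\xi^0$ with $\|\xi^0\|_\infty\le n^{-2/3}$, there is a real symmetric $\xi$ with $\|\xi-\xi^0\|_\infty\le n^{-\alpha-6}$ and
\[
\sigma_j(\mathsf F(\xi))\ge\exp\Big(-\frac{C_1k^2}{k-j+1}\Big),\qquad1\le j\le k .
\]
\end{prop}

\begin{proof}
For complex $\xi$ with $\|\xi\|_\infty\le2$, we have $\|X(\xi)\|\le18$ and $|f_{j,a}|\le2(j+1)18^j$. Hence $\|\mathsf F(\xi)\|\le e^{6k}$ for large $n$. Apply Lemma \ref{lem:poly} to the minor $\Phi$ of Lemma \ref{lem:minor}. The norm bound gives $\mathfrak m(1)\le6k^2$.

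The polydisc of radius $n^{-1/2}$ about $\xi^0$ contains the polydisc of radius $1/n$ about $0$. Since $\Phi$ has integer coefficients and $k$ has order $n^2$, Cauchy's inequality gives
\[
\mathfrak m(n^{-1/2})\ge-O(n^{7/2}\log n)\ge-k^2 .
\]
With $q:=2\alpha+12$, convexity yields
\[
\mathfrak m(n^{-\alpha-6})\ge q\,\mathfrak m(n^{-1/2})-(q-1)\,\mathfrak m(1)\ge-7qk^2 .
\]
As $\deg\Phi\le2k^2$, there is a real symmetric $\xi$ within the required distance for which $|\Phi(\xi)|\ge e^{-(7q+6)k^2}$. By the Cauchy--Binet formula, the product of the singular values of $\mathsf F(\xi)$ is at least $|\Phi(\xi)|$. On the other hand, this product is at most $e^{6k^2}\sigma_j^{\,k-j+1}$. So $C_1=7q+12$ works.
\end{proof}

\section{Prescribing the eigenvalues}\label{sec:proofs}

In this section we combine the two constructions and pass from parameters on one grid to coefficients that do not depend on $n$.

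\subsection{A residual set of coefficients}

\begin{prop}\label{prop:place}
Let $D_l=D(z_l,\varrho)$, $1\le l\le L$, be discs such that the closed discs of double radius are disjoint and lie in the open upper half-plane. Let $\vartheta'\in(0,1)$. There is $C_3$, depending only on these data and on $\alpha$, with the following property.

Let $\vartheta\in(0,1)$ satisfy $C_3\vartheta<\Lambda$, let $\eta\in\mathcal H$, and let $\pi_l>0$ satisfy $\sum_l\pi_l=1/2$. Then, for generic $(b,c)\in\cK_{M,\eta}$, there are infinitely many $n$ such that
\begin{equation}\label{eq:goal}
\mu_n(D_l)>\vartheta\vartheta'^2\pi_l,\qquad l=1,\dots,L .
\end{equation}
\end{prop}

\begin{proof}
For fixed $n$, condition \eqref{eq:goal} is open in $\cK_{M,\eta}$. By Baire's theorem, it is enough to approximate each $(b^0,c^0)$ in a dense set by coefficients that satisfy \eqref{eq:goal} for arbitrarily large $n$. After a symmetric cutoff, multiplication by a constant, and mollification, we may assume that $(b^0,c^0)$ is smooth, compactly supported, and bounded by $(1-\varepsilon_0)M$ for some $\varepsilon_0>0$. The mollifications converge for each H\"older exponent because a larger exponent is available.

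Let $n$ be large and adapted to $\eta$, and put $\delta:=|\eta-\eta_n|$. Let $k$ be as in \eqref{eq:k}, and $k_l:=\lfloor\pi_l\vartheta'k\rfloor$.

\noindent\textbf{Step 1.} We prescribe the zeros of the first variation.

The coefficients $(b^0,c^0)(x,y+\eta-\eta_n)$ are symmetric about the grid line $y=\eta_n$. Through \eqref{eq:par}, they define a symmetric $\xi^0$ with $\|\xi^0\|_\infty=O(1/n)$. Let $\xi$ be given by Proposition \ref{prop:sv}, and $X:=X(\xi)$.

Take $j=\lfloor\vartheta'k\rfloor+1$ in that proposition, and put $B:=C_1/(1-\vartheta')$. There is a subspace of $\R^k$ of dimension $j$ on which $\|\mathsf Fu\|_2\ge e^{-Bk}\|u\|_2$. We require that $F:=\sum_au_aF_a$ vanish to order at least $k_l$ at each $z_l$. These are $2\sum_lk_l<j$ real linear conditions, so a unit vector $u$ in the subspace satisfies them. Put $V:=\sum_au_aV_a$. Then $F=w^TGVGv$. The matrix $V$ corresponds to a change of at most $1$ in the parameters on $S_0$, so $\|V\|\le5$.

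One of the first $2k$ Laurent coefficients of $F$ has modulus at least $e^{-Bk}/\sqrt{2k}$. By Cauchy's inequality,
\[
\max_{|z|=10}|F|\ge e^{-(B+5)k}.
\]
Fix $\varrho_0\in(0,1)$ so that $O:=\{z\,\vert\,\dist(z,[0,8])>\varrho_0\}$ contains the closed doubled discs. By \eqref{eq:lip}, $\|G\|\le2/\varrho_0$ on $O$ for large $n$, so $F$ is bounded there uniformly in $n$. Lemma \ref{lem:minmod} provides, in each $D_l$, a circle centered at $z_l$ on which
\begin{equation}\label{eq:circle}
|F|\ge e^{-C_2k}.
\end{equation}
Here $C_2>0$ depends only on $\alpha$, $\vartheta'$ and the discs.

\noindent\textbf{Step 2.} We turn the zeros into eigenvalues.

Set
\[
\varepsilon:=e^{-(C_2+1)k},\qquad\Gamma:=\varepsilon^{-2},\qquad C_3:=4000(C_2+1).
\]
Since $k\le2\vartheta n^2$, we have $\log\Gamma\le10^{-3}C_3\vartheta n^2$. By \eqref{eq:Jn}, Proposition \ref{prop:amp} applies for large $n$. Let $A$ be the matrix that it produces with body $X+\varepsilon V$. By \eqref{eq:zero} and the resolvent identity, uniformly on $O$,
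\[
w^T(z-X-\varepsilon V)^{-1}v=\varepsilon F(z)+O(\varepsilon^2).
\]
So the bracket in \eqref{eq:factor}, multiplied by $-\varepsilon$, is holomorphic on $O$ and equals
\[
F(z)+O(\varepsilon)-\varepsilon(z-4)^m .
\]
As $m=o(k)$, the last two terms are bounded by $\varepsilon e^{o(k)}<e^{-C_2k}$ on the discs. By \eqref{eq:circle} and Rouch\'e's theorem, $A$ has at least $k_l$ eigenvalues in $D_l$. Since $k_l/d_n\to\vartheta\vartheta'\pi_l$, the measure $\mu(A)$ satisfies \eqref{eq:goal} for large $n$.

\noindent\textbf{Step 3.} We realize $A$ by symmetric coefficients.

For $\bfp\in S$, let
\[
\mathbf d_{\bfp}:=(2n\beta_1,2n\beta_2,n^2t)(\bfp)-(b_1^0,b_2^0,c^0)(\bfp),
\]
where $\beta_1,\beta_2,t$ are the parameters of $A$. On $S_0$,
\[
|\mathbf d_{\bfp}|=O(\delta+n^{-\alpha-4}+n^2\varepsilon)=O(\delta).
\]
Since $i_*/n\to\infty$, the coefficients $(b^0,c^0)$ vanish for $x\ge i_*/n$. At $(i,j)\in S\setminus S_0$, the first two components of $\mathbf d_{\bfp}$ are bounded by $4nm_i=M((i-1)/n)$, and the third by $n^{-\alpha-4}\le1$.

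We now return to the coordinates $(x,y)$. The mirror image of $n^{-1}\Z^2$ in the true axis $y=\eta$ is the same lattice, shifted vertically by $\pm2\delta$. So the open discs of radius $\delta$ about the grid points and about their mirror images are pairwise disjoint. Fix a smooth $\psi$, supported in the open unit disc, with $0\le\psi\le1=\psi(0)$. Add to $(b^0,c^0)$ all the functions $\mathbf d_{\bfp}\,\psi((\cdot-\bfp)/\delta)$, together with their reflections in $y=\eta$, changing the sign of the second component in the reflected terms.

The resulting $(b,c)$ is smooth and symmetric about $y=\eta$, and $A_n(b,c)=A$. By the bounds on $\mathbf d_{\bfp}$ and the monotonicity of $M\ge1$, it belongs to $\cK_{M,\eta}$ for large $n$. On a fixed compact set, only the points of $S_0$ contribute when $n$ is large. There, $(b,c)-(b^0,c^0)$ has supremum norm $O(\delta)$ and Lipschitz constant $O(1)$, so its $C^{0,\gamma}$ norm is $O(\delta^{1-\gamma})$. Hence $(b,c)\to(b^0,c^0)$ in $\cK_{M,\eta}$ as $n\to\infty$.
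\end{proof}

\subsection{Proofs of the main results}

When $\Lambda=0$, we set $\mathcal H:=\R$.

\begin{proof}[Proof of Theorem \ref{thm:quant}]
Choose $\varepsilon>0$ with $\mathfrak g\ge2\varepsilon$ on $D$. The upper bound follows from \eqref{eq:jensen}, Lemma \ref{lem:Ld} and $\mu_n(D)\le1$.

For the lower bound we may assume $\Lambda>0$. Apply Proposition \ref{prop:place} with $L=1$, with $D_1$ concentric with $D$ and of half its radius, and with $\vartheta'=1/2$ and $\vartheta=\frac12\min(1,\Lambda/C_3)$. For generic coefficients, this gives $\limsup_n\mu_n(D)\ge\vartheta/8$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Item (i) follows from Proposition \ref{prop:upper} and Lemma \ref{lem:Ld}. Item (ii) follows from Theorem \ref{thm:quant}, since $\mu_\kappa$ is supported on the real line.

If $\Lambda<\infty$, then \eqref{eq:jensen} and Lemma \ref{lem:Ld} show that every limit point $\mu$ satisfies $\int\log(1+|z|)\,\mathrm d\mu<\infty$. So no coefficients are universal.

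If $\Lambda=\infty$, then every $\vartheta\in(0,1)$ is allowed in Proposition \ref{prop:place}. Intersect the residual sets that correspond to all rational choices of the data, and take $(b,c)$ in the intersection. Each $\mu_n$ is conjugation-invariant. Letting $\varrho\to0$ and $\vartheta,\vartheta'\to1$ in \eqref{eq:goal}, we find that
\[
\sum_l\pi_l(\delta_{z_l}+\delta_{\overline{z_l}})
\]
is a limit point of $\{\mu_n\}_n$, for all distinct $z_l\in\mathbb Q+\mathrm i\mathbb Q_{>0}$ and all rational $\pi_l>0$ with sum $1/2$. These measures are weakly dense among the conjugation-invariant probability measures, and the set of limit points is closed.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scale}]
If $q>1$, then $g\log M$ is integrable, and $\Lambda=0$ by dominated convergence. If $q\le1$, then for large $s$ and $x\ge\log^2s$ we have $\log M(x)\ge x/\log x\ge2\alpha\log s$. Therefore
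\[
I(s)\ge\frac12\int_{\log^2s}^s\frac{\mathrm dx}{x\log x}\to\infty .
\]
In both cases we conclude by Theorem \ref{thm:main}.
\end{proof}

\begin{rem}
Every value $\Lambda\in(0,\infty)$ occurs. Given $\lambda>0$, take $s_1$ large and $s_{j+1}:=\exp(\lambda s_j^{\alpha-1})$. Let $M=s_{j+1}$ on $[s_j,s_{j+1}-1]$, and interpolate monotonically. For $s\in[s_j-1,s_{j+1}-1]$, the interval $(0,s_j-1)$ contributes $o(1)$ to $I(s)$, and the rest contributes at most $\lambda/(\alpha-1)+o(1)$. This value is approached at $s=s_j^2$. Hence $\Lambda=\lambda/(\alpha-1)$.
\end{rem}

\section{Conclusions and open problems}\label{sec:final}

On the cusps $\Omega^\eta$, the condition $\Lambda=0$ is necessary and sufficient for the unbounded GLT symbol to describe the eigenvalues of the centered scheme, for all heights $\eta$ and all continuous coefficients bounded by $M$. When $\Lambda=\infty$, the eigenvalue distributions on bounded subdomains can carry no information about the distribution on the whole domain. So the passage to the limit along an exhaustion, on which \cite{AS} is based, does not extend to the eigenvalues of non-Hermitian sequences, even for a single differential operator. The lower bound has some restrictions, which lead to the following questions.

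\begin{enumerate}
\item[(a)] For $\Lambda>0$, our set $\mathcal H$ is residual but has measure zero, and the construction uses the reflection symmetry of the domain. We do not know whether the condition $\Lambda=0$ is necessary for $\eta=0$, or on the one-sided cusp of \cite{AS}, where it is sufficient by Remark \ref{rem:general}.
\item[(b)] The corrections in Step 3 of Proposition \ref{prop:place} are small in every H\"older norm of exponent less than $1$, but need not be small in $C^1$. We do not know whether smooth coefficients can be universal.
\item[(c)] The non-canonical limits are reached along subsequences. It would be interesting to decide whether, for fixed continuous coefficients, the whole sequence $\{\mu_n\}_n$ can converge to a measure other than $\mu_\kappa$.
\item[(d)] The amplifier uses the fact that centered differences can annihilate an off-diagonal entry. Upwind schemes cannot do so, and their critical growth may be different.
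\end{enumerate}

\end{document}
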